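# Additive and Optimal Error Bounds for Approximate Regret-Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

When Counterfactual Regret Minimization (CFR) is combined with function approximation, each regret minimizer acts on estimates of its cumulative regrets. Existing bounds multiply the estimation error by the horizon. With $N$ action transformations, $T$ rounds, unit rewards and errors of size $\epsilon$, they give regret $O(\sqrt{T(1+\epsilon)\ln N})$. We improve this in two ways.

First, we construct link functions whose regret under $\ell_p$ errors is $O(\sqrt{T\ln N+\min\{p,\ln N\}T\epsilon})$. We prove that this rate, and its analogue for every symmetric norm, is optimal when only the estimates are used. No tuning of the polynomial or exponential link attains it.

Second, we show that a learner that also keeps a few exact counters pays for the error additively. For external regret and oblivious rewards, $m\ge\operatorname{polylog}T$ counters give regret $O(\sqrt{T\ln N}+\epsilon\ln N/\ln m)$. With $O(T^{3/2}m)$ counters the same bound holds for every form of $\Phi$-regret against adaptive adversaries. A matching lower bound holds in the polynomial-memory regime.

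## 1 Introduction

CFR [1] solves an imperfect-information game by running a regret minimizer at each decision point. When the regrets are too numerous to store, they are predicted by a regression model [2, 3]. The quality of the solution then depends on how prediction error turns into regret.

Waugh et al. [2] first bounded this effect for regret-matching. D'Orazio, Morrill and Wright [4] extended the analysis to the $(\Phi,f)$-regret-matching algorithms of Greenwald et al. [6], and their bounds were carried to extensive-form games in [5]. To our knowledge these remain the best bounds for this setting. For rewards in $[0,U]$ and error vectors $e_t$, their exponential link at its best learning rate gives regret

$$O\Big(\sqrt{\ln N\,\big(U^2T+U\textstyle\sum_t\|e_t\|_\infty\big)}\Big).\tag{1}$$

Thus a relative error $\delta$ in the average regrets leaves average regret of order $\sqrt\delta$. Analyses of perturbed-leader methods with approximate oracles also charge the error in every round [7, 8]. The authors of [4] close by comparing how their two families of links depend on the error, and find neither bound uniformly better.

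We determine the best dependence on the error that any link can have. We then go below it by letting the learner remember a little about the rewards it observes. The table takes $U=1$ and errors of size at most $\epsilon$, measured in $\ell_\infty$ unless stated otherwise.

| Result | Setting | Extra memory (words) | Order of regret |
|---|---|---|---|
| [4] | any $\Phi$, adaptive | none | $\sqrt{T(1+\epsilon)\ln N}$ |
| Corollary 1 | any $\Phi$, adaptive, $\ell_p$ error | none | $\sqrt{T\ln N+\min\{p,\ln N\}T\epsilon}$ |
| Theorem 3(a) | external, oblivious | $m\gtrsim\ln^3T$ | $\sqrt{T\ln N}+\epsilon\ln N/\ln m$ |
| Theorem 3(b) | any $\Phi$, adaptive | $T^{3/2}m$ | $\sqrt{T\ln N}+\epsilon\ln N/\ln m$ |
| Theorem 4 | any $\Phi$, adaptive | $L^3$ | $(\epsilon+L^2)\ln N+T/L$ |

The last three rows replace $\sqrt\delta$ by $\delta$. Neither resource can do this alone. With estimates and no access to the rewards, (1) is tight (Theorem 2). With $S$ bits of memory and no estimates, the optimal regret against oblivious rewards is $\tilde\Theta(\sqrt{NT/S})$, and adaptive adversaries force $S=\tilde\Omega(\sqrt N)$ for vanishing regret [9, 10].

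Several ingredients come from earlier work. Epasto et al. [11] built a soft-max whose $\ell_p$-to-$\ell_1$ Lipschitz constant scales as $\min\{p,\ln N\}$. Their result concerns a single decision, whereas our analysis also needs the link to be the gradient of a potential. Our links mix shifted entropies [12], in the spirit of hybrid regularizers [13]. Our cache combines the truncation of regret-matching$^+$ [14], random offsets [15], and a small pool of actions as in [10]. For adaptive adversaries we use the standard device of fresh independent copies (see [10]) and the expected fixed points of Zhang et al. [16]. The lower bounds build on blocking arguments for delayed feedback [17] and information arguments for bounded memory [9, 18].

## 2 Preliminaries

An online decision problem has a finite action set $A$ and lasts $T$ rounds. In round $t$ the learner draws $a_t\sim q_t\in\Delta(A)$ and receives a reward function $r_t:A\to[0,U]$.

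### 2.1 Action Transformations

An action transformation is a map $\phi:A\to\Delta(A)$. It acts on distributions by $[\phi]q=\sum_aq(a)\phi(a)$. We fix a finite set $\Phi$ of transformations, put $N=|\Phi|\ge2$, and write $H_N=\sum_{i\le N}1/i$. The constant maps to pure actions form $\Phi_{EXT}$, which we identify with $A$. Other choices of $\Phi$ give internal and swap regret.

### 2.2 Regret

Let $\rho^\phi(a,r)=\mathbb E_{s\sim\phi(a)}r(s)-r(a)\in[-U,U]$. For $y\in\Delta(\Phi)$ and $P_y=\sum_\phi y_\phi[\phi]$,

$$y\cdot\mathbb E_{a\sim q}\,\rho^\Phi(a,r)=r\cdot(P_yq-q).\tag{2}$$

The instantaneous regret $\rho_t$ is either *sampled*, $\rho_t=\rho^\Phi(a_t,r_t)$, as in [4], or *mixed*, $\rho_t=\mathbb E_{a\sim q_t}\rho^\Phi(a,r_t)$, as in [2] and CFR. We put $R_t=\sum_{s\le t}\rho_s$ and bound

$$\mathrm{Reg}_T=\mathbb E\max_{\phi\in\Phi}R_T^\phi .$$

### 2.3 Estimates and Memory

Before acting in round $t$, the learner is given an estimate $\tilde R_{t-1}$, with error $e_t=\tilde R_{t-1}-R_{t-1}$.

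An *adaptive* adversary chooses $\tilde R_{t-1}$ and $r_t$ from the public history of actions, rewards and estimates. It knows the law of $a_t$ given that history, but sees neither $a_t$ nor the learner's private random bits. Rewards are *oblivious* if they are fixed in advance. The estimates may then still depend on the past.

A learner is *estimate-only* if $q_t$ is a function of $\tilde R_0,\dots,\tilde R_{t-1}$ and its own past actions. All the algorithms of [4] are of this kind.

An *$M$-bit learner* carries $M$ bits from one round to the next. It chooses $a_t$ from $t$, these bits, $\tilde R_{t-1}$ and its randomness, and it may also read $r_t$ when updating the bits. Our algorithms pay for any randomness they store. Our lower bound gives randomness for free.

## 3 Approximate Regret-Matching

Given a link $f:\mathbb R^N\to\Delta(\Phi)$, approximate $(\Phi,f)$-regret-matching plays a fixed point $q_t$ of $P_y$ for $y=f(\tilde R_{t-1})$.

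Our links are indexed by a *profile* $h_1\ge\dots\ge h_N\ge h_{N+1}=0$ with $h_1>0$. Let $v_i^*$ be the $i$-th largest absolute entry of a vector $v$, and define

$$\|v\|_h=\inf\{c\ge0:v_i^*\le ch_i\text{ for all }i\},\qquad K(h)=\sum_{i=1}^N\frac{h_i}{i}.$$

**Definition 1 (Shifted-Entropy Link).** For a profile $h$ and a temperature $\tau>0$, let

$$\beta(u)=\sum_{l=1}^N(h_l-h_{l+1})\ln(1+l^2u),\qquad G_\tau(x)=\max_{y\in\Delta(\Phi)}\Big\{y\cdot x-\tau\sum_\phi\int_0^{y_\phi}\beta\Big\}.$$

The link $g_\tau(x)=\nabla G_\tau(x)$ is the maximizer. Explicitly,

$$g_\tau(x)_\phi=\beta^{-1}\big((x_\phi-\nu)^+/\tau\big),$$

where $\nu=\nu(x)$ makes the entries sum to one.

**Lemma 1.** *For all $x,v\in\mathbb R^N$:*

*(a) $\max x-\tau\beta(1)\le G_\tau(x)\le\max x$, $\ \nu(x)\ge\max x-\tau\beta(1)$, and $\beta(1)\le2K(h)$;*

*(b) $\|g_\tau(x+v)-g_\tau(x)\|_1\le6\|v\|_h/\tau$;*

*(c) $G_\tau(x+v)\le G_\tau(x)+g_\tau(x)\cdot v+3\|v\|_h\|v\|_\infty/\tau$.*

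The proofs of all results appear in the appendix.

Part (c) gives a Gordon triple in the sense of [4, 6]. The temperature can also be read off the estimate itself. Let $\tau(x)$ be the least $\tau\in\{U,8U,8^2U,\dots\}$ with $\max x\le8\tau$, and put $f_h(x)=g_{\tau(x)}(x)$. This link needs neither the horizon nor the size of the errors.

**Theorem 1.** *Let $K(h)\le1$ and $h_N>0$, and put $Q=U^2T/h_N+U\sum_{t\le T}\mathbb E\|e_t\|_h$. The following hold for every finite $\Phi$, every adaptive adversary, and sampled or mixed regrets.*

*(a) Approximate $(\Phi,g_\tau)$-regret-matching has $\mathrm{Reg}_T\le2\tau+6Q/\tau$.*

*(b) Approximate $(\Phi,f_h)$-regret-matching has $\mathrm{Reg}_T\le300\sqrt Q$ for every $T$.*

By Lemma 1(a), these links give zero weight to coordinates far below the maximum. This suggests a different use of the estimates. We let them decide only when a coordinate enters a small cache, insert it at a value that receives zero weight, and track it exactly from then on. Random offsets keep the cache small.

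**Definition 2 (Cached Link).** Let $k=2\lceil\log_2 4T\rceil$, let $72k^3\le m\le N$, and let $\epsilon\ge0$. Let $b$ be the largest power of two with $18kb^2\le m$, and set

$$J=\lceil\log_bN\rceil,\qquad w=U\big\lceil\sqrt{(T\ln m)/J}\,\big\rceil,\qquad W=2w+2\epsilon+4U.$$

Use the profile with $h_i=1$ for $i\le m$ and $h_i=0$ otherwise, so that $\beta(u)=\ln(1+m^2u)$. Take $\tau=w/\beta(1)$.

From a random seed, draw $k$-wise independent levels $\ell(\phi)\in\{0,\dots,J\}$ with $\Pr[\ell(\phi)\ge j]=b^{-j}$ for $0\le j\le J$. Put $Z^\phi=W(\ell(\phi)-\max\ell)\in[-JW,0]$. Start with $\Lambda_0=0$, and with $x_0$ equal to $w$ on one coordinate where $Z^\phi=0$ and zero elsewhere. In round $t$:

1. Form the cache $C_t=\{\phi:\ x_{t-1}^\phi>0\ \text{ or }\ \tilde R_{t-1}^\phi+Z^\phi\ge\Lambda_{t-1}\}$. If $|C_t|>m$, halt and output a fixed point mass from then on.
2. Output $y_t=g_\tau(x_{t-1})$.
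3. Round the entries of $\rho_t$ down to multiples of $U/T$, giving $\hat\rho_t$. Let $c_t=\max_{\phi\in C_t}(x_{t-1}^\phi+\hat\rho_t^\phi)-w$.
4. Set $x_t=(x_{t-1}+\hat\rho_t-c_t)^+$ on $C_t$ and zero elsewhere, and set $\Lambda_t=\Lambda_{t-1}+c_t$.

**Lemma 2.** *The cached link stores $O(m\log(NT))$ bits. Run it on vectors $\rho_t\in[-U,U]^N$ whose differences $\rho_t^\phi-\rho_t^{\phi'}$ do not depend on the seed, with any estimates satisfying $\|e_t\|_\infty\le\epsilon$. Then*

$$\mathbb E\Big[\max_\phi R_T^\phi-\sum_{t\le T}y_t\cdot\rho_t\Big]=O\Big(U\sqrt{T\ln N}+\epsilon\,\frac{\ln N}{\ln m}\Big).$$

## 4 Bounds

### 4.1 Shifted-Entropy Link

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Let $\mathbf 1_i$ be a vector with $i$ ones and zeros elsewhere, and define

$$\kappa=\sum_{i=1}^N\frac1{i\,\|\mathbf 1_i\|}.$$

For the $\ell_p$ norm, $\kappa=\Theta(\min\{p,\ln N\})$. In particular $\kappa<3$ for the $\ell_2$ norm that least-squares regression controls.

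**Corollary 1.** *For a symmetric norm, let $h_i=1/(2\kappa\|\mathbf 1_i\|)+1/(2H_N)$. In the setting of Theorem 1, the link $f_h$ guarantees*

$$\mathrm{Reg}_T\le425\sqrt{U^2TH_N+U\sum_{t\le T}\mathbb E\min\big\{\kappa\|e_t\|,\ H_N\|e_t\|_\infty\big\}}.$$

Up to a constant this is never worse than (1). For $\ell_2$ errors, the error term no longer depends on $N$. The constant $\kappa$ is the right one for every symmetric norm.

**Theorem 2.** *Let $\Phi=\Phi_{EXT}$, and fix a symmetric norm, $T\ge1$ and $\epsilon\ge0$. For every estimate-only learner, some adversary with $\|e_t\|\le\epsilon$ in all rounds forces mixed regret*

$$\mathrm{Reg}_T\ge\tfrac19\min\Big\{UT,\ \sqrt{U^2TH_N+U\kappa T\epsilon}\Big\}.$$

*For the $\ell_\infty$ norm this also holds with oblivious rewards and sampled regrets. If moreover $\epsilon=0$, it holds for every learner.*

The gain over [4] comes from the link, and a sharper analysis of the earlier links could not recover it.

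**Proposition 1.** *Let $\Phi=\Phi_{EXT}$, $U=1$, $N\ge16$, and let $T\ge\ln^2N$ be even. For every exponential link $e^{\eta x}$ with $\eta>0$, and every polynomial link $(x^+)^{p-1}$ with $p>1$, there is an instance with $\|e_t\|_1\le\ln N$ on which the mixed regret is $\Omega(\ln N\sqrt{T/\ln\ln N})$.*

On all these instances, Corollary 1 with the $\ell_2$ norm gives $O(\sqrt{T\ln N})$.

### 4.2 Cached Link

In this subsection regrets are sampled, and the learner knows $T$ and a bound $\epsilon$ on every $\|e_t\|_\infty$.

**Theorem 3.** *Let $72k^3\le m\le N$, where $k=2\lceil\log_24T\rceil$. The bound*

$$\mathrm{Reg}_T=O\Big(U\sqrt{T\ln N}+\epsilon\,\frac{\ln N}{\ln m}\Big)$$

*is attained*

*(a) for $\Phi_{EXT}$ and oblivious rewards, with $O(m\log(NT))$ bits;*

*(b) for every finite $\Phi$ and every adaptive adversary, with $O(T^{3/2}m\log(NT))$ bits.*

For errors of uniform size $\epsilon$, this is at least as good as (1), up to a constant, whenever (1) is below the trivial bound $UT$. Errors as large as $U\sqrt{T/\ln N}$ are now free, whereas (1) grows like $T^{3/4}$ at that level.

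A linear dependence on the error is also possible with memory that does not grow with $T$.

**Theorem 4.** *For every finite $\Phi$ and every integer $L\ge1$, a learner that stores $O(L^3)$ transformation indices and real numbers guarantees, against every adaptive adversary,*

$$\mathrm{Reg}_T\le6\epsilon\ln N+8UL^2\ln N+2UT/L.$$

Take $\epsilon=\delta UT$ with $0<\delta\le1$, $L=\lceil1/\delta\rceil$ and $T\ge\delta^{-3}$. The average regret is then $O(U\delta\ln N)$, compared with $O(U\sqrt{\delta\ln N})$ from (1).

The error term in Theorem 3 is necessary.

**Theorem 5.** *Let $\Phi=\Phi_{EXT}$, $M\ge1$, $d=1+\lfloor\epsilon/U\rfloor$ and $\Gamma=16Md^2$. For every $M$-bit learner there are oblivious rewards, and estimates with $\|e_t\|_\infty\le\epsilon$, such that*

$$\mathrm{Reg}_T\ge\tfrac14\min\{UT,\ \epsilon\lfloor\log_\Gamma N\rfloor\}.$$

**Corollary 2.** *There is an absolute constant $C$ with the following property. If $T\ge2$ and $(T\ln N)^C\le M\le N/(64T^2)$, then the minimax external regret of $M$-bit learners, against oblivious or adaptive adversaries, is*

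$$\Theta\Big(\min\Big\{UT,\ U\sqrt{T\ln N}+\epsilon\,\frac{\ln N}{\ln M}\Big\}\Big).$$

Theorems 3 and 4 are useful when the stated memory is smaller than an exact table of regrets. Our lower bounds concern external regret only. We do not determine the least memory that gives the bound of Theorem 3 against adaptive adversaries.

## Appendix A: Existing Results

**Fact 1** [19]. Let $k\ge4$ be even. Let $X$ be a sum of $k$-wise independent $[0,1]$-valued variables, with mean $\mu$. For $s>0$,

$$\Pr[|X-\mu|\ge s]\le8\big((k\mu+k^2)/s^2\big)^{k/2}.$$

In particular, if $\mu\ge8k$, then $\Pr[|X-\mu|\ge\mu]\le8\cdot2^{-k}$.

**Fact 2** [20]. The sum of $n$ independent uniform signs has expected absolute value at least $\sqrt{n/2}$.

**Fact 3** [21]. Run projected gradient ascent on $[-1,1]$ from $0$, with step size $\alpha$, on $n$ linear gains with slopes in $[-U,U]$. Its regret to every point of $[-1,1]$ is at most $1/(2\alpha)+\alpha U^2n/2$.

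## Appendix B: Proofs

### Proof of Lemma 1

(a) For $u\in[0,1]$ we have $0\le\int_0^u\beta\le u\beta(1)$, which gives the bounds on $G_\tau$. A largest coordinate $\phi$ has positive weight, so $\max x-\nu=\tau\beta(g_\tau(x)_\phi)\le\tau\beta(1)$. Since $\ln(1+l^2)\le2\ln(1+l)\le2H_l$,

$$\beta(1)\le2\sum_l(h_l-h_{l+1})H_l=2K(h).$$

(b) For every $i$, keeping only the terms with $l\ge i$ gives

$$\beta'(u)=\sum_l\frac{h_l-h_{l+1}}{u+l^{-2}}\ge\frac{h_i}{u+i^{-2}}.\tag{3}$$

So the regularizer is strongly convex on the simplex, and $g_\tau$ is Lipschitz. Hence $y(s)=g_\tau(x+sv)$ is differentiable for almost every $s$. Fix such an $s$.

Coordinates with $y_\phi=0$ are at a minimum and have derivative zero. On the support of $y$, the identity $\tau\beta(y_\phi)=x_\phi+sv_\phi-\nu$ holds near $s$. Therefore

$$\tau\dot y_\phi=d_\phi(v_\phi-\dot\nu),\qquad d_\phi=1/\beta'(y_\phi).$$

From $\sum\dot y_\phi=0$ we get $\dot\nu\sum d_\phi=\sum d_\phi v_\phi$, with sums over the support. Thus $\tau\|\dot y\|_1\le2\sum d_\phi|v_\phi|$.

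Order the coordinates by decreasing $|v_\phi|$. If $\phi$ is the $i$-th, then (3) gives $d_\phi|v_\phi|\le\|v\|_h(y_\phi+i^{-2})$. Summing,

$$\tau\|\dot y\|_1\le2(1+\pi^2/6)\|v\|_h\le6\|v\|_h.$$

Integrate over $s\in[0,1]$.

(c) Apply (b) to $G_\tau(x+v)-G_\tau(x)-g_\tau(x)\cdot v=\int_0^1(g_\tau(x+sv)-g_\tau(x))\cdot v\,ds$. ∎

### Proof of Theorem 1

Let $\mathbb E_t$ average over $a_t$ only, and put $\Delta_t=G_\tau(R_t)-G_\tau(R_{t-1})$.

Suppose round $t$ is played with temperature $\tau$. By (2), $g_\tau(\tilde R_{t-1})\cdot\mathbb E_t\rho_t=0$. As in [4], it follows that

$$g_\tau(R_{t-1})\cdot\mathbb E_t\rho_t\le U\|g_\tau(R_{t-1})-g_\tau(\tilde R_{t-1})\|_1.$$

Since $\|\rho_t\|_h\le U/h_N$, Lemma 1 gives

$$\mathbb E_t\Delta_t\le\frac{6U\|e_t\|_h+3U^2/h_N}{\tau}.\tag{4}$$

(a) Sum (4), and use $G_\tau(0)\le0$ and $\max R_T\le G_\tau(R_T)+2\tau$.

(b) Fix $\tau\in\{U,8U,\dots\}$ and put $B_t=(G_\tau(R_t)-2\tau)^+$, so that $B_0=0$. Stop at the first time $\max R_t>7\tau$, or at $T$. Consider a round $t$ up to and including the stopping time. Then $\max R_{t-1}\le7\tau$ and $B_{t-1}\le5\tau$.

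We claim that (4) holds whenever $B_{t-1}>0$. In that case $\max R_{t-1}\in(2\tau,7\tau]$.

- If $\|e_t\|_\infty\le\tau$, then $\max\tilde R_{t-1}\in(\tau,8\tau]$. The round is played with temperature $\tau$, so (4) holds.
- Otherwise $\|e_t\|_h\ge\|e_t\|_\infty>\tau$, because $h_1\le1$. Then (4) follows from $|\Delta_t|\le U$.

Since $B_t^2\le(B_{t-1}+\Delta_t)^2$, we obtain

$$\mathbb E_tB_t^2-B_{t-1}^2\le2B_{t-1}\mathbb E_t\Delta_t+U^2\le60U\|e_t\|_h+31U^2/h_N.$$

So the stopped value of $B^2$ has mean at most $60Q$. If $\max R_T>7\tau$, the stopped value of $B$ exceeds $3\tau$. Hence $\Pr[\max R_T>7\tau]\le7Q/\tau^2$.

For $s\ge7U$, take the largest grid value $\tau$ with $7\tau\le s$. Then $\tau>s/56$, so $\Pr[\max R_T>s]\le150^2Q/s^2$. Integrating this tail from $s=150\sqrt Q\ge7U$ gives $\mathrm{Reg}_T\le300\sqrt Q$. ∎

### Proof of Corollary 1

A symmetric norm is monotone in the absolute values of the entries. So $h$ is nonincreasing and $v_i^*\|\mathbf 1_i\|\le\|v\|$. It follows that $K(h)=1$, $1/h_N\le2H_N$, and

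$$\|v\|_h\le2\min\{\kappa\|v\|,\ H_N\|v\|_\infty\}.$$

Apply Theorem 1(b). ∎

### Proof of Theorem 2

Let $J=\lfloor\log_2N\rfloor$, and let $d_j=1+\lfloor\epsilon/(U\|\mathbf 1_{2^j}\|)\rfloor$ for $1\le j\le J$. Grouping terms dyadically and using $\|\mathbf 1_2\|\le2\|\mathbf 1_1\|$ gives

$$H_N\le2J,\qquad\kappa\le3\sum_{j=1}^J\frac1{\|\mathbf 1_{2^j}\|}.$$

Hence $\sum_jd_j\ge(H_N+\kappa\epsilon/U)/5$. If this sum exceeds $T$, decrease the $d_j$, allowing zeros, until it equals $T$. Put $D=\sum_jd_j$ and $n=\lfloor T/D\rfloor\ge T/(2D)$.

The adversary runs phases $j=J,\dots,1$. In phase $j$ there are $2^j$ live actions, half labelled $s(a)=1$ and half $s(a)=-1$. The phase has $n$ blocks of $d_j$ rounds, and each block has a fresh uniform sign $\sigma$.

Let $\bar s_t$ be the mean label under $q_t$ conditioned on the live set, or zero if that set has no mass. Live actions receive $U(1+\sigma s(a))/2$. All others receive $U(1+\sigma\bar s_t)/2$. Then

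$$\rho_t^a=U\sigma\,(s(a)-\bar s_t)/2\ \text{ for live }a,\qquad\rho_t^a=0\ \text{ otherwise.}$$

Throughout a block, the estimate is the regret vector at the start of the block. Its error has norm at most $U(d_j-1)\|\mathbf 1_{2^j}\|\le\epsilon$. At the end of the phase, keep a half on which $s(a)\sum\sigma\ge0$. Any rounds after the last phase have zero rewards and exact estimates.

Within a block, $q_t$ is independent of that block's sign, so $\mathbb E[\sigma\bar s_t]=0$. By Fact 2, the last surviving action has expected regret at least

$$\frac U2\sum_jd_j\sqrt{n/2}\ \ge\ \frac U4\sqrt{TD}.$$

The lower bound on $D$ now gives the claim.

For the $\ell_\infty$ norm, give the actions that are not live the reward $U/2$ instead. The rewards are then independent of the learner. The error is at most $U(d_j-1)$ in every coordinate, for sampled or mixed regrets. The learner earns $U/2$ in expectation in each round of each phase, so the same calculation applies. If $\epsilon=0$, blocks have length at most one, and $a_t$ is independent of $\sigma$ for every learner. ∎

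### Proof of Proposition 1

Put $\epsilon=\ln N$. The *alternating instance* gives reward $1$ to action 1 in odd rounds and to action 2 in even rounds. All other rewards are zero. The estimate adds $\epsilon$ to whichever of these two actions is about to receive zero.

That action never trails the rewarded one. So the probability $\pi_t$ of the rewarded action is at most $1/2$. The final regret of action 1 is $X=\sum_t(1/2-\pi_t)$. We use the inequality $1/2-1/(1+e^z)\ge\min\{1,z\}/5$ for $z\ge0$.

*Exponential links.* Here $\pi_t\le1/(1+e^{\eta\epsilon})$, so $X\ge T\min\{1,\eta\epsilon\}/5$. On a second instance, reward only action 1 and use exact estimates. Its probability is at most $1/2$ while $\eta(t-1)\le\ln(N-1)$, so the regret is at least $\frac12\min\{T,\ln(N-1)/\eta\}$. The larger of the two bounds is $\Omega(\sqrt T\ln N)$.

*Polynomial links with $p\ge\ln N/\ln\ln N$.* Note that $p\ge2$. On the alternating instance, induction shows that the unrewarded action of the pair has nonnegative regret before each round, so its estimate is positive. The regrets of both actions are nondecreasing along even times. Hence the rewarded action has regret at most $X$ before each round. This gives $\pi_t\le1/(1+(1+\epsilon/X)^{p-1})$, and so

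$$X\ge\frac T5\min\{1,\ (p-1)\ln(1+\epsilon/X)\}.$$

If $X\le\epsilon$, then $X\ge T/10$. Otherwise $\ln(1+\epsilon/X)\ge\epsilon/(2X)$, and $X\ge\min\{T/5,\sqrt{p\epsilon T/20}\}$. Either bound suffices.

*Polynomial links with $p<\ln N/\ln\ln N$.* Use exact estimates, and split $A$ into two nearly equal halves. For $T/2$ rounds, reward one half chosen by a fair coin. By Fact 2, for some outcome of the coins, at least $N/3$ actions reach regret $\sqrt T/4$. Afterwards reward only one of these actions, $a$. Its regret does not decrease from then on.

If $q_t(a)\le1/2$ in all remaining rounds, that regret reaches $T/4$. Otherwise, before some round, $R^a$ is the largest coordinate and $\sum_i((R^i)^+)^{p-1}\le2(R^a)^{p-1}$. Hence $\|R^+\|_p^p\le2(R^a)^p$ at that time. By convexity and (2), $\|R_t^+\|_p^p$ never decreases. Therefore

$$R^a\ge(N/6)^{1/p}\sqrt T/4\ge\sqrt T\ln N/24.\qquad∎$$

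### Proof of Lemma 2

*Memory.* Identify $\Phi$ with a subset of the field of order $b^J$, and take as seed a random polynomial of degree less than $k$. Write its value at $\phi$ as $J$ digits in base $b$, and let $\ell(\phi)$ be the number of leading zeros. This gives the required levels from $O(k\log N)$ bits. The vector $x_t$ has at most $m$ nonzero entries. These entries and $\Lambda_t$ are multiples of $U/T$ that need $O(\log(NT))$ bits each.

*Potential.* Consider a round completed without halting. By construction $\max x_t=w$ and $|c_t|\le U$.

If a vector $x$ has maximum $w=\tau\beta(1)$, then $\nu(x)\ge0$ by Lemma 1(a). Its nonpositive coordinates therefore receive no weight, and

$$g_\tau(x)=g_\tau(x^+),\qquad G_\tau(x)=G_\tau(x^+)\in[0,w].$$

Let $\bar x$ equal $x_{t-1}$ on $C_t$ and $-2U$ elsewhere. Let $v$ equal $\hat\rho_t$ on $C_t$ and zero elsewhere. Since $|C_t|\le m$, we have $\|v\|_h\le U$. The vector $\bar x+v-c_t\mathbf 1$ has maximum $w$ and positive part $x_t$. Also, $y_t$ is supported on $C_t$. Lemma 1(c) gives

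$$G_\tau(x_t)+c_t=G_\tau(\bar x+v)\le G_\tau(x_{t-1})+y_t\cdot\rho_t+3U^2/\tau.$$

Summing over rounds,

$$\Lambda_t\le\sum_{s\le t}y_s\cdot\rho_s+w+3U^2t/\tau.\tag{5}$$

*Invariants.* Let $\hat R_t=\sum_{s\le t}\hat\rho_s$, so that $R_t-U\le\hat R_t\le R_t$. Put $D_t^\phi=\hat R_t^\phi+Z^\phi-\Lambda_t$. We claim that

$$D_t^\phi\le x_t^\phi+\epsilon+2U\quad\text{for all }\phi,\tag{6}$$

$$D_t^\phi\ge x_t^\phi-w-\epsilon-U\quad\text{whenever }x_t^\phi>0.\tag{7}$$

Both hold at $t=0$, and we proceed by induction.

For (6), if $\phi\in C_t$, then $D^\phi$ changes by $\hat\rho_t^\phi-c_t$, and $x^\phi$ changes by at least this much. If $\phi\notin C_t$, the test in step 1 failed. Then $D_{t-1}^\phi<\epsilon$, so $D_t^\phi<\epsilon+2U$.

For (7), $x_t^\phi>0$ implies that $\phi\in C_t$ and that $D^\phi-x^\phi$ did not change in round $t$. If $x_{t-1}^\phi>0$, the induction hypothesis applies. Otherwise the test succeeded, and $D_{t-1}^\phi-x_{t-1}^\phi\ge-\epsilon-U$.

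*Size of the cache.* By (7) and the test in step 1, every $\phi\in C_t$ has

$$R_{t-1}^\phi+Z^\phi-\Lambda_{t-1}\ge-w-\epsilon-U.$$

By (6), this quantity is at most $w+\epsilon+3U$ for every $\phi$. Hence

$$C_t\subseteq\Big\{\phi:\ S^\phi+W\ell(\phi)\ge\max_{\phi'}\big(S^{\phi'}+W\ell(\phi')\big)-W\Big\},\tag{8}$$

where $S^\phi=R_{t-1}^\phi-R_{t-1}^{\phi_0}$ for a fixed $\phi_0$. By hypothesis, $S$ does not depend on the seed.

Let $n(\theta)=|\{\phi:S^\phi+W\ell(\phi)\ge\theta\}|$, and let $\mu(\theta)$ be its mean. For every integer $j$,

$$\Pr[\ell\ge j-1]\le b\Pr[\ell\ge j]+b^{-J}.$$

Since $Nb^{-J}\le1$, this gives $\mu(\theta-W)\le b\mu(\theta)+1$.

Let $\theta$ be the largest multiple of $W$ with $\mu(\theta)\ge8k$. It exists because $N\ge8k$. Applying the last inequality twice, starting from $\mu(\theta+W)<8k$, gives

$$8k\le\mu(\theta-W)\le8kb^2+b+1\le9kb^2.$$

By Fact 1, except with probability $16\cdot2^{-k}\le T^{-2}$, we have both $n(\theta)\ge1$ and $n(\theta-W)\le18kb^2\le m$. On that event the set in (8) has at most $m$ elements. A union bound shows that the procedure halts with probability at most $1/T$.

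*Regret.* Let $t$ be the last completed round. By (6) and $Z^\phi\ge-JW$,

$$\max R_t\le\Lambda_t+w+\epsilon+3U+JW.$$

Each later round adds at most $2U$ to the quantity in the lemma. With (5), its expectation is therefore at most

$$(J+1)W+\frac{3U^2T\ln(1+m^2)}{w}+2U=O\big(\epsilon J+UJ+U\sqrt{TJ\ln m}\big).$$

The choice of $b$ gives $b^2>m/(72k)\ge k^2$, so $m<72b^3$. As $m\le N$, it follows that $J=O(\ln N/\ln m)$. If $T\ge\ln N$, then $UJ=O(U\sqrt{T\ln N})$, and the lemma follows. If $T<\ln N$, it follows from the trivial bound $2UT$. ∎

### Proof of Theorem 3

(a) Run the cached link and play $q_t=y_t$. The differences $\rho_t^a-\rho_t^{a'}=r_t(a)-r_t(a')$ are fixed in advance, and $\mathbb E[y_t\cdot\rho_t]=0$. Apply Lemma 2.

(b) We first describe how to act on samples, following [16]. Suppose that, given the public history, $\phi_1,\dots,\phi_L$ are independent with a common law $\bar y_t$. Fix an action $a^{(0)}$ and draw $a^{(i)}\sim\phi_i(a^{(i-1)})$. Play $a^{(I)}$, with $I$ uniform on $\{0,\dots,L-1\}$.

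The played action has law $q_t=L^{-1}\sum_{i<L}P^i\delta$, where $P=P_{\bar y_t}$ and $\delta$ is the point mass at $a^{(0)}$. Thus $Pq_t-q_t=(P^L\delta-\delta)/L$, and (2) gives

$$\mathbb E[\bar y_t\cdot\rho_t]\le U/L.\tag{9}$$

Now let $L=\lceil\sqrt T\rceil$, and run $TL$ copies of the cached link with independent seeds. Feed every copy the realized vectors $\rho_t$ and the estimates. In round $t$, take $L$ copies that have not been used before, sample one transformation from the output of each, and act as above.

The seeds of unused copies are independent of the public history. So, given that history, the samples are independent with common law $\bar y_t$, the average of a copy's output over its seed.

For each fixed realization of the public history, Lemma 2 applies to a copy with a fresh seed. It bounds $\max R_T-\sum_t\bar y_t\cdot\rho_t$ for that realization. Take expectations and add (9) over all rounds, which costs at most $U\sqrt T$. ∎

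### Proof of Theorem 4

Split time into blocks of $L^2$ rounds, the last possibly shorter, and put $\eta=1/(6(\epsilon+UL^2))$. At the start of a block, let $\tilde p\propto\exp(\eta\tilde R)$ for the current estimate $\tilde R$. Draw $L^3$ independent pairs $(\phi,\phi')$ from $\tilde p\times\tilde p$.

Each pair keeps a number $s\in[-1,1]$, initially zero. It updates $s$ by projected gradient ascent, with step size $1/(UL)$, on the gains

$$\tfrac12(\rho_t^\phi+\rho_t^{\phi'})+\tfrac s2(\rho_t^\phi-\rho_t^{\phi'}).\tag{10}$$

In each round, take $L$ unused pairs. From each, select $\phi$ with probability $(1+s)/2$ and $\phi'$ otherwise. Act on these samples as in the previous proof. Given the public history, they are independent with a common law $\bar y_t$, and $\bar y_t\cdot\rho_t$ is the average of (10) over the pair. So (9) holds.

Fix a realization of the public history, and fix a block. Let $X$ be the sum of the $\rho_t$ over the block. Let $p\propto\exp(\eta R)$, where $R$ is the true regret at the end of the block. Since $\eta\|R-\tilde R\|_\infty\le1/6$, the function $u=p/\tilde p-1$ satisfies $|u|\le e^{1/3}-1<1/2$. It has mean zero under $\tilde p$.

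For each pair, apply Fact 3 with the comparator $u_\phi-u_{\phi'}\in[-1,1]$, and then average over the pair. This gives

$$\sum_{t\in\text{block}}\bar y_t\cdot\rho_t\ \ge\ \tilde p\cdot X+\tfrac12\mathbb E\big[(u_\phi-u_{\phi'})(X_\phi-X_{\phi'})\big]-UL\ =\ p\cdot X-UL.$$

The convex function $F(x)=\eta^{-1}\ln\sum_\phi e^{\eta x_\phi}$ has gradient $p$ at $R$. So it increases by at most $p\cdot X$ over the block. There are at most $T/L^2+1$ blocks, and therefore

$$\max R_T\le F(R_T)\le\frac{\ln N}\eta+\sum_t\bar y_t\cdot\rho_t+\frac{UT}L+UL.$$

Take expectations, and use (9) and $UL\le2UL^2\ln N$. ∎

### Proof of Theorem 5

Let $P=\lfloor\log_\Gamma N\rfloor$, and start with $\Gamma^P$ live actions. Run $P$ phases of $d$ rounds, stopping early if time $T$ is reached. Later rounds have zero rewards and exact estimates.

In each phase, split the live actions into $\Gamma$ equal groups and choose a group $\gamma$ uniformly. Group $\gamma$ receives reward $U$ in every round. Each other group $i$ receives $U\xi_{t,i}$, where the $\xi_{t,i}$ are independent fair bits. Actions that are not live receive zero. Only group $\gamma$ stays live after the phase. The estimate is frozen at the regret vector at the start of the phase, so its error is at most $U(d-1)\le\epsilon$.

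Condition on the earlier phases and on all of the learner's randomness. Within the phase, each action is now a function of the memory state. The next state is a function of the current state and the $\Gamma$ reward bits. We compare the true process with a *null* process in which all $\Gamma$ bits are fair.

Let $F:\{0,1\}^\Gamma\to\{0,1\}^M$ be any function, and let $\xi$ be uniform. Let $t_\gamma$ be the total variation distance between the law of $F(\xi)$ and its law given $\xi_\gamma=1$. Pinsker's inequality gives $t_\gamma^2\le I(F(\xi);\xi_\gamma)$. Because the bits are independent,

$$\sum_\gamma I(F(\xi);\xi_\gamma)\le I(F(\xi);\xi)\le M.$$

Hence the average of $t_\gamma$ over $\gamma$ is at most $\sqrt{M/\Gamma}$.

In one round, the distance between the true and null laws of the state grows by at most the expectation of $t_\gamma$ under the null law of the current state. That law does not depend on $\gamma$. So the distance, averaged over $\gamma$, stays at most $d\sqrt{M/\Gamma}=1/4$ throughout the phase.

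In each round, therefore, the learner plays in group $\gamma$ with probability at most $1/\Gamma+1/4\le1/2$. Any other action earns at most $U/2$ in conditional expectation. An action that stays live to the end earns $U$ in every round of every phase. Its expected regret is at least $\frac U4\min\{T,dP\}$, and $Ud\ge\epsilon$. The rewards were drawn independently of the learner, so some fixed reward sequence attains this bound. ∎

### Proof of Corollary 2

For large enough $C$, Theorem 3(b) can be run within $M$ bits with some $m$ satisfying $\max\{\sqrt M,72k^3\}\le m\le N$. Together with the trivial bound $UT$, this gives the upper bound.

For the lower bound we may assume $\epsilon\le UT$, since at $\epsilon=UT$ the claimed rate is already $UT$. Then $\Gamma\le64MT^2\le N$ and $\ln\Gamma=O(\ln M)$. Theorem 5 gives $\Omega(\min\{UT,\epsilon\ln N/\ln M\})$. The last statement of Theorem 2 gives $\Omega(\min\{UT,U\sqrt{T\ln N}\})$. The larger of these two bounds has the claimed order. ∎
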